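# Totally Asynchronous Quadratic Programming Beyond Block Diagonal Dominance: An Exact Threshold and Optimal Convergence Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Set-constrained quadratic programs can be solved under arbitrary delays when their Hessians are block diagonally dominant. We replace this hypothesis by a sharp one. To each partitioned matrix we assign a number $\rho$, its projection radius. If $\rho<1$, agents with independently chosen stepsizes converge under total asynchrony, for all convex set constraints, at rate $\rho$ per communication cycle. This condition is strictly weaker than block diagonal dominance and than every block H-matrix condition, in both cases by an unbounded factor. It is also exact over the networks built from the blocks of the given matrix. No algorithm improves the rate uniformly over these networks, and if $\rho>1$, every method that settles to local best responses fails on one of them. For positive definite matrices with $\rho\ge4$, failure occurs with the original agents and matrix-valued states. We also extend a known regularization error bound to constrained problems.

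## I. Introduction

Quadratic programs (QPs) in control, communications, and learning are often divided among many agents, each responsible for one block of variables. When links are unreliable, no bound on delays may be available. Algorithms that converge without one are called totally asynchronous [2].

One line of research accommodates delays by tying stepsizes to their size or distribution [3], [4]. Another keeps stepsizes independent of delays and restricts the coupling between agents. For unconstrained linear iterations with scalar blocks, the exact restriction is due to Chazan and Miranker [5]. For vector blocks with convex constraints, Ubl and Hale [1] prove convergence under strict block diagonal dominance, with independent stepsizes and an explicit rate $q$ per cycle. Later primal-dual and momentum methods also assume forms of diagonal dominance [6], [7]. The weakest explicit conditions we know of are of block H-matrix type [8]–[10], and they reduce each coupling block to its norm. The abstract theorems in [2], [11], [12] require a contracting norm or nested sets to be supplied.

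In this paper, we find the exact condition and the exact rate. We prove convergence at a rate $\rho\le q$ whenever $\rho<1$ (Theorem 1), and we compare $\rho$ with earlier conditions (Theorem 2). We then show that neither the rate nor the threshold can be improved (Theorems 3 and 4).

Exactness refers to the family of networks in Definition 1, over which the guarantee of [1] already holds uniformly. We do not claim that $\rho>1$ forces failure on every member of this family. With the original agents and matrix-valued states, our condition is necessary up to a factor of four.

Several of our tools have precedents. Our norms follow the extremal-norm constructions of Rota and Strang [13] and Protasov [14]. The unions of balls through which projections enter are the "flowers" of [15]. Testing an algorithm on larger networks with the same local structure resembles the use of graph covers in [16], and our rate lower bound uses locality in the sense of [17]. As far as we know, the projection radius and its sharpness are new.

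Sections II and III give the problem and the update law. Section IV proves convergence, and Sections V and VI prove sharpness. Section VII treats regularization, Section VIII gives an example, and Section IX concludes.

## II. Background and Problem Statement

This section defines the QPs of interest and states two problems. We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, $\|\cdot\|$ for the spectral norm, and $\operatorname{sr}$ for the spectral radius.

### A. Quadratic Programming Background

Let $Q$ have blocks $Q_{ij}\in\mathbb R^{n_i\times n_j}$, where $i,j\in[N]$ and $N\ge2$. Call $i\ne j$ adjacent if $Q_{ij}\neq0$.

**Assumption 1.** $Q$ is symmetric, each $Q_{ii}$ is positive definite, and the adjacency graph is connected. △

Connectivity costs nothing, because components can be treated separately.

**Definition 1.** A *network over* $Q$ is a finite set of agents. Agent $a$ has a type $t(a)\in[N]$ and a state $x_a\in\mathbb R^{n_{t(a)}\times m_a}$. Agents are linked by matrices $S_{ab}=S_{ba}^T\in\mathbb R^{m_a\times m_b}$ with $S_{aa}=I$ and
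$$\sum_{b:\,t(b)=j}\|S_{ab}\|\le1\quad\text{for all }a\text{ and }j.\tag{1}$$
The network minimizes
$$f(x)=\frac12\sum_{a,b}\langle x_a,Q_{t(a)t(b)}x_bS_{ba}\rangle+\sum_a\langle r_a,x_a\rangle$$
over $X=\prod_aX_a$. Distinct agents coupled in $f$ are *neighbors*. ▲

**Assumption 2.** Every $X_a$ is non-empty, compact, and convex. △

The problem in [1] has one agent of each type and $S_{ab}=1$. Taking $S_{ab}=I_m$ gives the Hessian $I_m\otimes Q$, as in multi-output least squares. In general, an agent may spread its coupling to type $j$ over many agents of that type.

The hypothesis in [1] is that $\delta_i:=\lambda_{\min}(Q_{ii})-\sum_{j\ne i}\|Q_{ij}\|>0$ for all $i$. For stepsizes $\gamma_i$, the rate obtained there is
$$q=\max_i\Big(\|I-\gamma_iQ_{ii}\|+\gamma_i\sum_{j\ne i}\|Q_{ij}\|\Big).$$
By (1), this hypothesis and this rate pass from $Q$ to every network over $Q$, whatever its size. We seek the best guarantee with the same property.

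### B. Problem Statements

*Problem 1:* Characterize the matrices $Q$ for which a totally asynchronous algorithm converges at a rate that is uniform over all networks over $Q$, all constraints, and all linear terms. ◇

*Problem 2:* Find the best such rate. ◇

## III. Block-Based Multi-Agent Update Law

Agent $a$ updates at the times in a set $K^a$. At time $k$ it holds a copy $x_b(\tau_a^b(k))$ of each neighbor's state, where $\tau_a^b(k)\le k$. Before anything arrives, it holds an arbitrary feasible copy, and we set $\tau_a^b(k)=-1$. We use the timing model of [1], [2].

**Assumption 3.** Each $K^a$ is infinite, and $\tau_a^b(k)\to\infty$ as $k\to\infty$ in $K^a$. △

*Algorithm 1:* Agent $a$, of type $i$, starts in $X_a$ and chooses $\gamma_a\in(0,2/\|Q_{ii}\|)$. At each $k\in K^a$ it holds its copies fixed and performs $p_a\ge1$ steps of
$$x_a\leftarrow\Pi_{X_a}[x_a-\gamma_a\nabla_af].$$
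It transmits only its resulting state. ◇

The choice $p_a=1$ is the law of [1]. As $p_a\to\infty$, the result tends to the *best response*, which minimizes $f$ over $X_a$ given the agent's copies.

It is convenient to use the coordinates $y_a=Q_{ii}^{1/2}x_a$. Define
$$M_{ii}=0,\qquad M_{ij}=-Q_{ii}^{-1/2}Q_{ij}Q_{jj}^{-1/2}\quad(i\ne j),\qquad \mu=\max_{i,j}\|M_{ij}\|,$$
and $(\mathcal My)_a=\sum_bM_{t(a)t(b)}y_bS_{ba}$. In these coordinates the Hessian is $I-\mathcal M$. With $Y_a$ and $\tilde r_a$ denoting the transformed data, the best response is
$$\Pi_{Y_a}[(\mathcal My)_a-\tilde r_a].\tag{2}$$
One update multiplies the distance from $y_a$ to (2) by at most
$$\eta_a=\operatorname{cond}(Q_{ii})^{1/2}\,\|I-\gamma_aQ_{ii}\|^{p_a}.$$
This number depends only on local data. It is zero for $p_a=1$ when $\gamma_aQ_{ii}=I$.

**Definition 2.** Set $k_0=0$. Given $k_c$, let $u_b$ be the first time in $K^b$ with $u_b\ge k_c$. Let $k_{c+1}>\max_bu_b$ be the first time from which all updates use copies with $\tau_a^b>u_b$. The number of *cycles* completed by time $k$ is $c(k)=\max\{c:k_c\le k\}$. ▲

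Assumption 3 gives $c(k)\to\infty$. Under in-order delivery, $c(k)$ is at least the cycle count of [1].

## IV. Convergence of Asynchronous Optimization

We first construct norms adapted to $Q$ and then prove convergence in them. The construction uses the firm non-expansiveness of projections [18]:
$$E=\Pi[z+V]-\Pi[z]\quad\Longrightarrow\quad|E|^2\le\langle E,V\rangle.\tag{3}$$
Thus a projection can turn an error only by shortening it.

### A. The Projection Radius

Let $\mathbb M_i$ be the space of matrices with $n_i$ rows and finitely many columns, padded with zero columns as needed. Let $\mathcal H$ be the set of tuples $h=(h_1,\dots,h_N)$ of seminorms on these spaces that are bounded by a multiple of $|\cdot|$ and satisfy
$$h_i(US)\le\|S\|\,h_i(U)\quad\text{for all matrices }S.\tag{4}$$
Tuples are ordered pointwise. We write $[h_i]=\sup_{|U|=1}h_i(U)$, $e_w=(w_i|\cdot|)_{i\in[N]}$, and $e=e_{(1,\dots,1)}$.

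**Definition 3.** Let $B$ be either $M$ or $I-\Gamma Q$, where $\Gamma=\operatorname{diag}(\gamma_iI)\succ0$. Define
$$(Th)_i(U)=\sup_{Z\in\mathbb M_i,\ |Z|=1}|\langle U,Z\rangle|\sum_jh_j(B_{ij}^TZ).$$
With $g_k=\max_i[(T^ke)_i]$, the *projection radius* of $B$ is
$$\rho(B)=\lim_{k\to\infty}g_k^{1/k}.$$
Unless stated otherwise, $B=M$ and $\rho=\rho(M)$. ▲

The map $T$ is monotone, positively homogeneous, and countably subadditive. Hence $g_{k+l}\le g_kg_l$, the limit exists, and $g_k\ge\rho(B)^k$.

**Lemma 1.** If $h\in\mathcal H$, then $Th\in\mathcal H$ and $(Th)_i\ge\frac12[(Th)_i]\,|\cdot|$. Moreover, $\rho(B)>0$, and there are $h\in\mathcal H$ and positive weights $w$ such that
$$Th\le\rho(B)h,\qquad \tfrac12e_w\le h\le e_w.\tag{5}$$
In particular, $g_k=O(\rho(B)^k)$.

*Proof:* See Appendix A. ∎

### B. Convergence Via Invariant Sets

The balls of the norms dual to $h_i$ provide nested invariant sets of the kind used in [2]. We measure the error of a state or copy of type $i$ by $|y_a-\hat y_a|/w_i$, where $\hat y$ is the minimizer. Let $R(k)$ be the largest error of a state at time $k$, and let $R_0$ be the largest initial error of a state or copy.

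**Theorem 1.** Let Assumptions 1–3 hold. The following statements hold on every network over $Q$.

1. If $\rho<1$, then $I-\mathcal M\succeq(1-\rho)I$. If also $\eta_a\le\eta<(1-\rho)/4$ for all $a$, then Algorithm 1 satisfies
$$R(k)\le2(\rho+4\eta)^{c(k)}R_0.$$
2. If $\rho<1$ and each agent lets $p_a\to\infty$ with its own update count, then $\limsup_kR(k)^{1/c(k)}\le\rho$.
3. If $p_a=1$, $\gamma_a=\gamma_{t(a)}$, and $\rho(I-\Gamma Q)<1$, then $R(k)\le2\rho(I-\Gamma Q)^{c(k)}R_0$. Here errors are measured in the coordinates $x$, with the weights for $B=I-\Gamma Q$.

*Proof:* See Appendix B. ∎

Part 2 requires no knowledge of $\rho$ or $w$ and no agreement on parameters. Part 3 applies to the unmodified law of [1], and $\rho(I-\Gamma Q)\le q$ because $Te\le qe$ for that matrix.

### C. Comparison and Verification

Choose any norms on the spaces $\mathbb R^{n_i}$. Let $G_{ij}$ be the induced norm of $Q_{ii}^{-1}Q_{ij}$ for $i\ne j$, and let $G_{ii}=0$. The corresponding block H-matrix condition is $\operatorname{sr}(G)<1$.

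**Theorem 2.** Under Assumption 1, the following hold.

1. For every choice of norms, $\rho\le\operatorname{sr}(G)$, with equality for scalar blocks. If all $\delta_i>0$, then $\rho\le q$ for all stepsizes.
2. For $k\ge1$, the number $\sigma_k=\inf_{w>0}\max_i[(T^ke_w)_i]/w_i$ satisfies $\rho^k\le\sigma_k\le2\rho^k$.
3. We have $\rho<1$ if, for every $i$ and every $\Sigma\succeq0$ of unit trace,
$$\sum_{j\ne i}\sqrt{\operatorname{tr}(Q_{ij}^T\Sigma Q_{ij})}<\operatorname{tr}(Q_{ii}\Sigma).$$

*Proof:* See Appendix C. ∎

Appendix C also expresses $\sigma_k$ through finite-dimensional convex programs, whose size grows exponentially in $k$. Part 3 is a convex test that uses only one block row of $Q$, and it is passed whenever $\delta_i>0$.

## V. Convergence Rate

Exact best responses give the bound $2\rho^{c(k)}R_0$. We now show that this is optimal up to a constant, even among algorithms with memory, time stamps, and messages of unlimited size. We require only that $r_a$ is initially known to agent $a$ alone and that messages pass between neighbors.

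**Theorem 3.** Under Assumption 1, there is $C>0$, depending only on $Q$, with the following property. For every $c\ge0$ there are two strongly convex problems on one network over $Q$ that differ only in $r$, have $0\in X$, and satisfy $\max_a|\hat x_a|\le1$. After $c$ synchronous cycles from $x=0$, every deterministic algorithm has
$$\max_a|x_a-\hat x_a|\ge C\min\{\rho,1\}^c$$
on at least one of them.

*Proof:* See Appendix D. ∎

Theorems 1 and 3 solve Problems 1 and 2: **a uniform convergence rate exists if and only if $\rho<1$, and the best rate is $\rho$.**

## VI. Non-Convergence Above the Threshold

For $\rho>1$, convergence itself can fail on a single finite problem.

**Definition 4.** An update law is *settling* if agents transmit only their states and the following holds after every finite history. If an agent keeps updating and receives nothing further, its state tends to the best response to its current copies. ▲

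Algorithm 1 is settling for all admissible parameters, as are exact and damped best responses.

**Theorem 4.** Let Assumption 1 hold. In each case below there is a strongly convex problem, with polytopes $X_a$ and a feasible initialization, on which every settling law fails to converge under some schedule satisfying Assumption 3.

1. If $\rho>1$, such a problem exists on a network over $Q$, and $\|\mathcal M\|$ can be made arbitrarily small.
2. If $Q\succ0$ and $\rho>2+2\mu$, such a problem exists with the original $N$ agents and Hessian $I_m\otimes Q$, for some $m$.

*Proof:* See Appendices E and F. ∎

Since $Q\succ0$ implies $\mu<1$, part 2 applies whenever $\rho\ge4$.

The proof builds trees that amplify errors from their leaves to their roots. One agent's constraint set then converts each pattern of errors at the roots into a new error at a chosen leaf, which closes the loop. The schedules deliver some messages repeatedly and out of order, as Assumption 3 permits. A time-stamped synchronizer [19] avoids this failure, but remains subject to Theorem 3.

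## VII. Regularization Relative Error Bound: Set Constrained Case

Theorem 7 of [1] bounds the relative cost of regularizing when there are no constraints. The same bound holds with constraints. Write $f(x)=\frac12x^THx+r^Tx$ in vectorized form, and let $\hat x_A$ minimize $f(x)+\frac12x^TAx$ over $X$.

**Theorem 5.** Let $H\succ0$, $0\in X$, $\epsilon\in(0,1)$, and $\omega=\sqrt\epsilon/(1-\sqrt\epsilon)$. If $0\preceq A\preceq\omega H$, then
$$f(\hat x_A)-f(\hat x)\le\epsilon|f(\hat x)|.$$

*Proof:* See Appendix G. ∎

Because $Q\succeq\operatorname{diag}(\delta_iI)$, this covers the independent rule $A=\operatorname{diag}(\alpha_iI)$, $0\le\alpha_i\le\omega\delta_i$, of [1]. By Theorem 1, agents may instead regularize with $\alpha Q_{ii}$ for $0\le\alpha\le\omega(1-\rho)$, which lowers the rate to $\rho/(1+\alpha)$.

## VIII. Example

Let $d=4^l$ with $l\geq 1$, and let $0<\theta<1$. A central agent has diagonal block $I_d$. There are $d$ scalar agents with diagonal entry 1, and the $j$th is coupled to the center by $-\theta\mathbf e_j$. This $Q$ is strictly diagonally dominant entrywise.

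Let $Z_j$ denote the $j$th row of $Z$. Starting from $|\cdot|$ on the scalar types, two applications of $T$ multiply it by
$$\theta^2\max_{|Z|=1}|Z_1|\sum_j|Z_j|=\theta^2\,\frac{1+\sqrt d}{2}.$$
This is therefore $\rho^2$, and the conditions compare as follows.

| Condition | Admissible coupling | $d=256$ |
|---|---|---|
| Block diagonal dominance [1] | $\theta<1/d$ | $0.0039$ |
| Block H-matrix, best norms | $\theta<1/\sqrt d$ | $0.0625$ |
| $\rho<1$ | $\theta<\sqrt{2/(1+\sqrt d)}$ | $0.343$ |

Here the threshold is attained on $Q$ itself. Let $F=(2I_4-\mathbf 1\mathbf 1^T)^{\otimes l}$, a symmetric Hadamard matrix with unit diagonal, and let $P=(I+F/\sqrt d)/2$, an orthogonal projection. Set $r=0$. Confine the center to the ball of radius $\sqrt d$ in the range of $P$, and the other agents to $[-1,1]$.

The center's best response to $\pm F\mathbf e_j$ is $\pm\theta PF\mathbf e_j$. Agent $j$ responds to that with the projection of $\pm\rho^2$ onto $[-1,1]$. For $\rho>1$ this is $\pm1$, even after small perturbations. Start agent $j$ at 1 with the copy $-\theta PF\mathbf e_j$, so that it produces both signs. Every sign can then be regenerated forever, and every settling law fails.

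## IX. Conclusions

The projection radius gives the exact threshold and the optimal rate for totally asynchronous, set-constrained quadratic programming on networks over $Q$. Agents attain this rate with independently chosen parameters. It remains open to find the exact threshold for one fixed network, and to decide whether Theorem 4 holds under in-order delivery.

## Appendix A

*Proof of Lemma 1:* The function $(Th)_i$ is a bounded seminorm, being a supremum of absolute values of uniformly bounded linear functionals. By (4), each $h_j$ is invariant under right multiplication by orthogonal matrices, and hence so is $(Th)_i$. Every square contraction is a convex combination of orthogonal matrices, so $Th$ satisfies (4).

Let $\psi(Z)=\sum_jh_j(B_{ij}^TZ)$. Then $[(Th)_i]=[\psi]$ and
$$(Th)_i(U)=\sup\{\psi(Y):|Y|^2\le\langle U,Y\rangle\}.\tag{6}$$
For unit $U$ and $V$, both $Y_\pm=(U\pm V)/2$ are feasible in (6). Thus $\psi(V)\le\psi(Y_+)+\psi(Y_-)\le2(Th)_i(U)$, which proves the first claim.

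For $\lambda>\rho(B)$, let $s^\lambda=\sum_{k\ge0}\lambda^{-k}T^ke$. Subadditivity gives $Ts^\lambda\le\lambda s^\lambda$. Hence $h^\lambda=Ts^\lambda$ is nonzero and satisfies $Th^\lambda\le\lambda h^\lambda$. Scale it so that the numbers $w_i^\lambda=[h_i^\lambda]$ have maximum 1. The first claim gives $\frac12e_{w^\lambda}\le h^\lambda\le e_{w^\lambda}$.

These functions are 1-Lipschitz on separable spaces. Along some sequence $\lambda\downarrow\rho(B)$, they converge pointwise and their weights converge. Property (4) and the inequalities
$$|\langle U,Z\rangle|\sum_jh_j^\lambda(B_{ij}^TZ)\le\lambda h_i^\lambda(U),\qquad |Z|=1,$$
pass to the limit. This gives (5) with $\max_iw_i=1$.

By (5), $\rho(B)w_i\ge\|B_{ij}\|w_j/2$. Connectivity then gives $\rho(B)>0$ and $w>0$. Finally, $e\le2h/\min_iw_i$ gives the bound on $g_k$. ∎

## Appendix B

*Proof of Theorem 1:* For a matrix $E$ of type $i$, define $\nu(E)=\sup_{U\ne0}|\langle U,E\rangle|/h_i(U)$. By (5),
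$$|E|/w_i\le\nu(E)\le2|E|/w_i.\tag{7}$$

Suppose $\nu(E_b)\le R$ for all agents $b$. Let $a$ have type $i$, let $V=\sum_bB_{i\,t(b)}E_bS_{ba}$, and let $E\ne0$ satisfy $|E|^2\le\langle E,V\rangle$. For $Z=E/|E|$, (4) and (1) give
$$|E|\le\langle Z,V\rangle\le R\sum_bh_{t(b)}(B_{i\,t(b)}^TZS_{ab})\le R\sum_jh_j(B_{ij}^TZ).$$
Consequently $|\langle U,E\rangle|\le R\,(Th)_i(U)$ for all $U$, and
$$\nu(E)\le\rho(B)R.\tag{8}$$

Take $B=M$. With $E=V$, (8) shows that the symmetric map $\mathcal M$ has spectral radius at most $\rho$. This gives the Hessian bound. The unique minimizer is a fixed point of (2), so by (3) and (8), a best response to copies with $\nu$-errors at most $R$ has $\nu$-error at most $\rho R$.

If the agent's own $\nu$-error is also at most $R$, then its $\nu$-distance to that best response is at most $(1+\rho)R$. By (7), its $\nu$-error after the update is at most
$$\rho R+2\eta(1+\rho)R\le\lambda R,\qquad\lambda=\rho+4\eta.$$

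We claim that from time $k_c$ onward, all states and all copies used in updates have $\nu$-error at most $2\lambda^cR_0$. For $c=0$, this follows from (7) by induction on time. If it holds for $c$, then every state of agent $b$ after time $u_b$ has $\nu$-error at most $2\lambda^{c+1}R_0$. Definition 2 gives the claim for $c+1$, and (7) proves part 1.

For part 2, fix a small $\eta>0$. From some cycle onward, $\eta_a\le\eta$ for all $a$. Errors are bounded by compactness, so the induction can start at that cycle. Then let $\eta\downarrow0$.

For part 3, use (8) with $B=I-\Gamma Q$. Taking $E=V$ shows that the Hessian scaled by the stepsizes has positive eigenvalues, so $f$ is strongly convex. By (3), each projected gradient step obeys (8), and the same induction applies. ∎

## Appendix C

*Proof of Theorem 2:* By monotonicity, $T^kh\le\lambda h$ implies $\rho^k\le\lambda$ whenever $h\in\mathcal H$ dominates a positive multiple of $e$.

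1) For $i\ne j$,
$$\|M_{ij}\|^2=\operatorname{sr}(Q_{ii}^{-1}Q_{ij}Q_{jj}^{-1}Q_{ji})\le G_{ij}G_{ji}.$$
Let $u,v$ be right and left Perron vectors of $G$, and let $w_i=\sqrt{u_iv_i}$. The standard Cauchy–Schwarz estimate gives $\sum_j\|M_{ij}\|w_j\le\operatorname{sr}(G)w_i$. Thus $Te_w\le\operatorname{sr}(G)e_w$. For scalar blocks, $T$ acts on weights by the matrix $(|M_{ij}|)$, which is similar to $G$.

Now let all $\delta_i>0$. Put $\lambda_i=\lambda_{\min}(Q_{ii})$ and $\theta_i=\sum_{j\ne i}\|Q_{ij}\|/\lambda_i<1$. For Euclidean norms, $\operatorname{sr}(G)\le\max_i\theta_i$. Also $q\ge|1-\gamma_i\lambda_i|+\gamma_i\lambda_i\theta_i\ge\theta_i$ for each $i$.

2) The opening observation gives $\rho^k\le\sigma_k$. With $h,w$ from (5), we have $T^ke_w\le2T^kh\le2\rho^ke_w$.

To compute $[(T^ke_w)_i]$, expand (6) $k$ times, which introduces one matrix $Y$ per walk. The constraints are linear in the joint Gram matrix of the rows of $U$ and of these matrices. The objective is a sum of square roots of linear functions of that Gram matrix. Every positive semidefinite Gram matrix can occur, since the number of columns is free. This is a concave maximization, and the outer minimization is convex in $\log w$.

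3) By compactness, there is $\lambda<1$ such that $|W|\sum_{j\ne i}|Q_{ij}^TW|\le\lambda\langle W,Q_{ii}W\rangle$ for all $i$ and $W$. Take $h_i(U)=|Q_{ii}^{1/2}U|$ and substitute $Z=Q_{ii}^{1/2}W$ in Definition 3. Since $|\langle U,Z\rangle|\le h_i(U)|W|$, we obtain $Th\le\lambda h$. ∎

## Appendix D

We first express $\rho$ through trees. A *type tree* is a finite rooted tree whose leaves have equal depth and whose nodes have types. The children of a node have distinct types, all adjacent to the type of that node.

A *labeling* gives each node $v$ of type $i$ a unit matrix $Z_v\in\mathbb M_i$. The edge from $v$ to a child $u$ of type $j$ has weight $|\langle Z_v,M_{ij}Z_u\rangle|$. The *gain* of any weighted rooted tree is the sum, over root-to-leaf paths, of the products of the edge weights.

**Lemma 2.** A labeled type tree of depth $\ell$ has gain at most $g_\ell$. Conversely, there is $c_1\in(0,1]$, and for each $k\ge1$ there is $\ell_k\in[k,k+2N]$, with the following property. For every closed walk $\pi$ from type 1, of length $l\geq 0$, some labeled type tree of depth $l+\ell_k$ begins with the unbranched path $\pi$, has only leaves of type 1, and has gain at least
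$$c_1^{\,l+2N}\rho^k/(2N).$$

*Proof:* For an unlabeled tree with root $o$ of type $i$, let $\varphi(U)$ be the supremum over labelings of $|\langle U,Z_o\rangle|$ times the gain. The best gain is $[\varphi]$. For a single node, $\varphi=|\cdot|$. Otherwise $\varphi=(Th)_i$, where $h_j$ is the function of the subtree at the child of type $j$, or zero if there is no such child.

It follows that $\varphi\le(T^\ell e)_i$, with equality for the tree of all walks of length $\ell$ from $i$. This proves the first claim. It also gives a tree of depth $k$ with best gain $g_k\ge\rho^k$. For some type $j$, keeping only the paths to leaves of type $j$ retains a best gain of at least $\rho^k/N$.

Let $c_1$ be the minimum of 1 and the numbers $\|M_{ij}\|/2$ over adjacent pairs. By Lemma 1, a path with $n$ edges has $\varphi\ge c_1^n|\cdot|$, and placing a new root above a tree retains at least a fraction $c_1$ of its best gain. Attach a shortest path from $j$ to 1 below every leaf. Place a shortest path from 1 to the root's type above the tree, and place $\pi$ above that. Finally, choose a labeling that attains half of the best gain. ∎

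By deleting paths of weight zero and changing signs from the root downward, we may assume that $\langle Z_v,M_{ij}Z_u\rangle>0$ on every edge. We pad all labels to a common number $m_0$ of columns.

We also need a norm bound. Suppose the variables are indexed by a forest with at most $NK$ children per node, and $\mathcal M$ couples only parents $v$ to children $u$, through blocks of norm at most $s\mu$. Summing $2|y_v||y_u|\le|y_v|^2/\sqrt{NK}+\sqrt{NK}\,|y_u|^2$ over edges gives
$$\|\mathcal M\|\le2s\mu\sqrt{NK}.\tag{9}$$

*Proof of Theorem 3:* If $\rho>1$, replace $M$ by $M/\rho$ and absorb the factor into the matrices $S_{ab}$ with $a\neq b$. We may thus assume $\rho\le1$.

Take the tree of Lemma 2 with $k=c+1$ and $l=0$. Its depth is $L>c$. Working downward, replace each child and its subtree by $K$ replicas. Make each node an agent, and put $S=sI_{m_0}$ on every edge, where $s=1/(K+1)$. Then (1) holds. Choose $K$ so that the right side of (9) is below 1 and $(Ks)^L\ge1/2$.

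Let $\kappa_u$ be $s$ times the weight of the edge above $u$. Set $\bar\xi_v=1$ at leaves, and $\bar\xi_v=\sum_u\kappa_u\bar\xi_u$ elsewhere, summing over children. If $v$ is $\ell$ levels above the leaves, then $\bar\xi_v$ is $(Ks)^\ell$ times the gain of a type tree of depth $\ell$. By Lemmas 1 and 2, all $\bar\xi_v$ are at most $C_1$, and the root's value is at least $C_2\rho^c$. The positive constants $C_1,C_2$ depend only on $Q$.

Let $Y_v=\{\xi Z_v:0\le\xi\le\bar\xi_v\}$. In the first problem $\tilde r=0$, and the minimizer is zero. In the second, $\tilde r_v=-Z_v$ at leaves and $\tilde r_v=0$ elsewhere. All edge couplings are positive, so $y_v=\bar\xi_vZ_v$ is a fixed point of (2). It is therefore the minimizer.

After $c<L$ synchronous cycles, the root has the same information in both problems. Its error is at least $C_2\rho^c/2$ in one of them. Returning to the coordinates $x$, and scaling the sets and linear terms by a constant, completes the proof. ∎

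## Appendix E

This appendix converts amplifying trees into non-convergence. A network *carries* a rooted forest if each node $v$ has a host agent and a unit matrix $W_v$ in that agent's state space, subject to two conditions.

- **(C1)** A node and its children have pairwise distinct hosts. Nodes with a common host have orthogonal matrices $W_v$.
- **(C2)** The coupling $\langle W_u,\mathcal MW_v\rangle$ vanishes unless $u,v$ are parent and child or are siblings. The coupling $\kappa_v$ of $v$ to its parent is positive.

Here $W_v$ is extended by zero on other agents. We use the numbers $\kappa_v$ as edge weights.

**Lemma 3.** Let $0<\bar\kappa\le1$, $\lambda>1+2\bar\kappa$, and $\delta=(\lambda-1)/2$. Let $D\ge4$ be even. Suppose a network carries a forest of $D$ trees, with all $\kappa_v\le\bar\kappa$, such that:

1. All leaves have depth $L$, and there are at most $2^{D/2}$ of them. All roots and leaves have the same host, called the hub.
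2. For some $1\le p\le L-2$, every node of depth at most $p$ has exactly one child. The $D$ sequences of hosts at depths $0,\dots,p$ are distinct.
3. Each tree has gain at least $\lambda^L\max\{4,2/\delta\}$.

Then there are polytopes, linear terms, and a feasible initialization for which every settling law fails to converge under some schedule satisfying Assumption 3.

*Proof:* We proceed in four steps.

*Step 1: Amplitudes.* Call a node *inner* if it is neither a root nor a leaf. Set $\bar\xi_v=1$ at leaves. At inner nodes set
$$\bar\xi_v=\lambda^{-1}\sum_{u\text{ child of }v}\kappa_u\bar\xi_u,\qquad\beta_v=\delta\bar\xi_v.$$
If $v$ is the child of root $d$, then $J_d:=\kappa_v\bar\xi_v$ equals the gain of tree $d$ divided by $\lambda^{L-1}$. Hence $J_d\ge4$ and $\beta_v\ge2$.

Keeping these numbers fixed, delete every node $u$, with its descendants, that shares its host with its grandparent and has $\bar\xi_u<\bar\xi_v$, where $v$ is its parent. An only child satisfies $\bar\xi_u\ge\bar\xi_v$, so the rule never applies to it. By (C1), each $v$ loses at most one child, and that child contributed at most $\bar\kappa\bar\xi_v$ to the sum. Since $\delta>\bar\kappa$, the remaining children satisfy
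$$\sum_u\kappa_u\bar\xi_u\ge(\lambda-\bar\kappa)\bar\xi_v>\bar\xi_v+\beta_v.\tag{10}$$
In particular, no new leaves appear.

Let $u$ be a remaining child of an inner node $v$. If $u$ was an only child, or shares its host with its grandparent, then
$$\kappa_u\bar\xi_v\le\bar\kappa\bar\xi_u.\tag{11}$$
The right side is below $\beta_u$ if $u$ is inner, and is at most 1 if $u$ is a leaf.

*Step 2: The problem.* An agent's feasible states have the form $\sum_v\xi_vW_v$, summed over the nodes it hosts. Each inner coordinate ranges independently over $[0,\bar\xi_v]$. We call $v$ *on* if $\xi_v=\bar\xi_v$.

Assign to the leaves distinct sets $C_v\subset[D]$ of size $D/2$. For a leaf $v$, let $y^v$ be the hub state with coordinate 1 at $v$ and at the roots in $C_v$, and zero elsewhere. The hub's root and leaf coordinates range over the convex hull of zero and these points, independently of its inner coordinates. For inner $v$, let $y^v=\bar\xi_vW_v$.

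Set $\tilde r_a=\sum_v\beta_vW_v$, with $\beta_v=1$ at roots and $\beta_v=0$ at leaves. The *input* of $v$ is $\langle W_v,\mathcal My\rangle$, evaluated at its host's copies. By (2), a best response projects the vector $z$ with entries $\text{input}_v-\beta_v$ onto the feasible coordinates.

*Step 3: Best responses.* A *depth-$\ell$ pattern* is a state in which some nodes of depth $\ell$ are on and all other coordinates vanish. We claim the following.

- **(a)** The response to zero messages is zero.
- **(b)** Let $v$ be inner. If its host receives $y^u$ from the host of each child $u$, and zero from all others, it responds with $y^v$.
- **(c)** Let $2\le\ell\le p$. The response to depth-$\ell$ patterns is the depth-$(\ell-1)$ pattern in which a node is on exactly when its child is on.
- **(d)** If the hub receives depth-1 patterns in which exactly the trees in $C_v$ are on, it responds with $y^v$.

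First consider inner coordinates. The stated nodes turn on by (10). Siblings of active nodes play no role: in (b) the responding agent does not host them, by (C1), and in (c) and (d) there are none. A child of an active inner node, if hosted by the responding agent, satisfies (11), so it stays at zero if it is inner. The only other input arises in (b), when the child of $v$ is a leaf. Its message gives the children of some roots an input of at most 1, which is below their thresholds $\beta\ge2$.

Next consider the hub's root and leaf coordinates. In (a)–(c), roots have input zero and leaves have input at most 1. For every leaf $u$, we then have $\langle z,y^u\rangle\le1-D/2<0$, so these coordinates project to zero. In (d), root $d$ has input $J_d$ if $d\in C_v$, and the other roots and all leaves have input zero. For leaves $u\ne v$,
$$\langle z-y^v,y^v-y^u\rangle=\sum_{d\in C_v\setminus C_u}(J_d-1)-1>0,$$
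$$\langle z-y^v,y^v\rangle=\sum_{d\in C_v}(J_d-2)-1>0.$$
Hence the projection is $y^v$, which proves the claims.

There are finitely many cases, and each is decided by strict inequalities. Thus there is $\varepsilon\in(0,1/4)$ such that all these responses are unchanged when each message is perturbed by at most $\varepsilon$.

*Step 4: The schedule.* To *produce* a state, we deliver the required messages and let only the receiving agent update, at least once, until it is within $\varepsilon$ of that state. This takes finite time for a settling law. By Step 3, the approximation may then serve as a message in place of the exact state.

Initially, all copies are zero, all nodes of depth $p$ are on, and all other coordinates vanish. Each round starts with one stored depth-$p$ pattern per tree, in which that tree's node of depth $p$ is on. The initial states provide these for the first round. A round has three stages.

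First, every agent produces zero by (a). It uses its initial copies in the first round, and the previous round's zeros afterward.

Second, we produce $y^v$ for each leaf $v$. Consider a host sequence $\pi=(a_0,\dots,a_\ell)$, with $1\le\ell\le p$, that begins at least one tree. We produce at $a_\ell$ a depth-$\ell$ pattern in which, among the trees beginning with $\pi$, exactly those in $C_v$ are on. For $\ell=p$, there is one such tree, and we use its stored pattern or zero. For $\ell<p$, we deliver the patterns for the one-step extensions of $\pi$, which come from distinct agents. We deliver zero from all other agents and apply (c). Delivering the patterns for $\ell=1$ to the hub then produces $y^v$ by (d).

Third, we use (b) to produce $y^v$ for all nodes of depths $L-1,L-2,\dots,p$, in that order. This supplies the stored patterns for the next round.

Every agent updates in every round, and each message comes from the current or the preceding round. Thus Assumption 3 holds. In each round the hub comes within $\varepsilon$ of zero and within $\varepsilon$ of a point of norm at least 1. Its state does not converge. ∎

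## Appendix F

*Proof of Theorem 4:* Let $k$ be large. Set $j=\lceil2\log_2k\rceil$, $D=2^j$, and $p=2j$. We use $D$ trees from Lemma 2, each beginning with a closed walk of length $p+2$. They have a common depth $L=k+O(\log k)$ and gains at least $\rho^kk^{-O(1)}$.

1) Fix $K\ge3$, and set $s=1/(K+1)$ and $\bar\kappa=s\mu$. Since $\rho>1$, for large $K$ we have $\bar\kappa\le1$ and can choose $\lambda$ with
$$1+2\bar\kappa<\lambda<\rho(K-1)s.$$
Use $K$ ordinary agents of each type, and one further agent of type 1 as the hub.

In each tree, working downward, replace every node of depth $p+2,\dots,L-1$, with its subtree, by $K-1$ replicas. Assign roots and leaves to the hub. Assign each inner node to an ordinary agent of its type, different from the hosts of its siblings and its grandparent. At each of the depths $1,\dots,p$ there are at least two choices, so the $D$ initial host sequences can be made distinct.

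Give each node its own group of $m_0$ columns in its host's state, and discard agents that host nothing. Let $W_v$ equal $Z_v$ on that group and zero elsewhere. Put a block $sI$ in $S_{ab}$ for each parent and child hosted by $a$ and $b$. The forest neighbors of any node have distinct hosts, so for $a\neq b$ the matrix $S_{ab}$ is $s$ times a partial permutation matrix. There are at most $K+1$ agents of each type, so (1) holds. Conditions (C1) and (C2) hold as well, with $\kappa_v\le\bar\kappa$.

Each gain has been multiplied by $s^L(K-1)^{L-p-2}$, so it is at least $(\rho(K-1)s)^kk^{-O(1)}$. There are at most $D(NK)^L$ leaves, and $D\ge k^2$. For large $k$, all hypotheses of Lemma 3 hold. By (9), $\|\mathcal M\|\le2\mu\sqrt{N/K}$, which is arbitrarily small for large $K$. In particular, the problem is strongly convex.

2) If $N=2$, then $Te\le\mu e$ and $\rho\le\mu$. Hence $N\ge3$, and after renumbering, type 1 is adjacent to types 2 and 3. Choose the $D$ closed walks in the form $(1,i_1,1,i_2,\dots,1,i_j,1,2,1)$, with $i_1,\dots,i_j\in\{2,3\}$. Host each node at the agent of its type, and take $S_{ab}=I_m$. The initial host sequences are distinct.

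Divide the $m$ columns into groups of size $m_0$, one for each node and one for a fictitious parent of each root. Let $W_v$ equal $Z_v/\sqrt2$ on the group of $v$ and on the group of its parent, and zero elsewhere. Distinct nodes share a group only if they are parent and child or are siblings, and then their types differ. Thus (C1) and (C2) hold. Each $\kappa_v$ is half of the original edge weight, so we may take $\bar\kappa=\mu/2<1$.

Choose $\lambda$ with $1+\mu<\lambda<\rho/2$. The gains are at least $(\rho/2)^kk^{-O(1)}$, and there are at most $DN^L$ leaves. Lemma 3 applies for large $k$, and the Hessian is $I_m\otimes Q\succ0$. ∎

## Appendix G

*Proof of Theorem 5:* Put $z=\hat x_A$, $d=\hat x-z$, $\tau=z^TAz$, and $\Delta=f(z)-f(\hat x)$. Optimality of $z$ gives $\langle(H+A)z+r,x-z\rangle\ge0$ for all $x\in X$. Taking $x=\hat x$ and using $AH^{-1}A\preceq\omega A$, we find
$$\Delta\le z^TAd-\tfrac12d^THd\le\tfrac12z^TAH^{-1}Az\le\tfrac\omega2\tau.$$
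Taking $x=0$ gives
$$-f(z)\ge\tfrac12z^THz+\tau\ge\frac{1+2\omega}{2\omega}\,\tau\ge\frac{1+2\omega}{\omega^2}\,\Delta.$$
Therefore $|f(\hat x)|=\Delta-f(z)\ge(1+\omega)^2\Delta/\omega^2=\Delta/\epsilon$. ∎
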